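\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Trec}{T_{\rm rec}}

\begin{document}

\begin{center}
{\bf \Large Linearly Many Hidden Units Approximate Any Kinetic Ising Network of Bounded Spectral Norm over a Fixed Time}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\subsection*{Abstract}
We ask how many hidden units are needed to describe $n$ recorded units of an arbitrarily large stochastic network. We consider kinetic Ising networks whose coupling matrix has spectral norm at most $\lambda$, run for $T$ steps from a fixed state. The couplings are otherwise arbitrary. We prove that all but $Cn$ of the hidden units can be replaced by a linear memory term and Gaussian noise, at a cost of $\epsilon$ per visible unit in relative entropy. The constant $C$ is very large, but depends only on $\lambda$, $T$ and $\epsilon$. It follows that a network with $O(n)$ hidden units reproduces the visible law to this accuracy, and that the law can be learned, by an inefficient algorithm, from $O(n)$ trials. Both orders are optimal, and neither involves the true number of hidden units. For a single stationary record, $O(n)$ time steps suffice for prediction when $\lambda\le 1/5$. For any $\lambda>1$, no record length suffices uniformly in the number of hidden units.

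\section{Introduction}

A multi-electrode recording samples a small part of a large network. Tyrcha and Hertz \cite{TH} derived learning rules for kinetic Ising networks in which the unrecorded neurons appear as hidden units. They also pointed out the basic difficulty. The unrecorded neurons are too numerous to model individually, so one must hope to represent them by a much smaller number of effective units. This raises two questions. How many effective units are needed? And must the amount of data grow with the size of the unrecorded network?

Much of the later work on this model uses mean field and replica methods for random couplings \cite{DR,BO,BHTR,DB}. In data analysis, unrecorded neurons are often represented by Gaussian common input \cite{KP} or by effective linear filters \cite{Brinkman}. For random couplings, such descriptions are supported by dynamical mean field theory, which is rigorous in some settings \cite{BG}, and by recent cavity and diagrammatic calculations at fixed connectivity \cite{Clark,WM}. These arguments use the randomness of the couplings in an essential way. In machine learning there are sample bounds \cite{VSS,MS} and compression theorems \cite{WWZ,VH} that do not depend on the width of a network, but they concern deterministic input--output maps. Here every hidden unit generates noise and passes it nonlinearly to the others. The closest structural result we know of is that a sum of independent categorical vectors is approximately a Gaussian plus a few such vectors \cite{DKT}. That problem has no interactions.

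In this paper we answer both questions for arbitrary couplings of bounded spectral norm, over a fixed time from a fixed initial state, at any fixed accuracy per visible unit. Seen from $n$ visible units, every such network is close to a \emph{core} of $O(n)$ of its own units, with their true couplings, in a linear Gaussian bath (Theorem~\ref{main}). There is no high-temperature assumption. Hence $O(n)$ hidden units and $O(n)$ trials suffice (Corollary~\ref{net}, Theorem~\ref{learn}), and both orders are optimal (Proposition~\ref{lower}). For stationary records we need the network to forget its initial state. We prove that it does so, uniformly in its size, at norm at most $1/5$, and that uniform learning is impossible under any norm bound above $1$ (Theorem~\ref{stat}).

The proof uses three known ideas: Gaussian approximation for functions with small Hessians \cite{Chatterjee}, martingale embeddings \cite{EMZ}, and the choice of a gap between scales, as in strong regularity lemmas \cite{Tao,DS}. The new step is an inequality that carries smallness of the Hessian backward through one update of binary spins (Lemma~\ref{second}).

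\section{Reduction of the hidden network}

\subsection{Model}

There are $n\ge1$ visible units $s_i=\pm1$, forming a set $V$, and $N_h$ hidden units $\sigma_a=\pm1$. We put $N=n+N_h$ and $x=(s,\sigma)$, and collect the couplings of \cite{TH} into one matrix,
\[
W=\begin{pmatrix}J&K\\ L&M\end{pmatrix}.
\]
Let $\pi_h(y)=\prod_a e^{h_ay_a}/(2\cosh h_a)$. Given the past, $x(t)$ has law $\pi_{h(t)}$, where
\begin{equation}
h(t)=\theta(t)+Wx(t-1). \label{dyn}
\end{equation}
The external fields $\theta(t)$ and the initial state $x(0)$ are deterministic and arbitrary. A \emph{trial} is a visible history $s(1),\dots,s(T)$, and $P$ denotes its law. We write $D(\cdot\|\cdot)$ for relative entropy.

Our only assumption on the couplings is the spectral norm bound $\|W\|\le\lambda$. Such a bound holds, with high probability, for independent centered Gaussian couplings of size $1/\sqrt N$. It also holds for bounded couplings on a graph of bounded degree, for arbitrary couplings of size $1/N$, and for sums of these. It excludes, for example, a dense matrix $L$ with entries of size $1/\sqrt n$ when $N_h\gg n$.

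\subsection{Reduced models}

One might expect weak, dense hidden input always to be Gaussian. It need not be. Suppose one hidden unit sends weight $1/\sqrt N$ to all the other hidden units, and each of these sends weight $1/\sqrt N$ to a visible unit. Two steps later, that single spin contributes a binary term of order $1$ to the visible field. So some hidden units have to be kept.

A \emph{reduced model} has sets $S_1,\dots,S_T\supseteq V$, called the core, and independent standard Gaussian vectors $\gamma(1),\dots,\gamma(T-1)$. The spins $x_{S_t}(t)$ are drawn from $\pi_{\hat h(t)}$, where
\begin{equation}
\hat h(t)=\hat\theta(t)+\sum_{r=1}^{t-1}\big[G(t,r)\,x_{S_r}(r)+\Lambda(t,r)\,\gamma(r)\big] \label{reduced}
\end{equation}
with deterministic $\hat\theta$, $G$ and $\Lambda$. Its \emph{size} is $\sum_t|S_t|+\sum_t\dim\gamma(t)$.

In the statements below, $C_*$ denotes a finite constant depending only on $\lambda$, $T$ and $\epsilon$. Its value may differ from one occurrence to the next.

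\begin{theorem}\label{main}
Let $\lambda,\epsilon>0$ and $T\ge1$. For every network (\ref{dyn}) with $\|W\|\le\lambda$ there is a reduced model of size at most $C_*n$ whose visible law $Q$ satisfies
\[
D(P\|Q)\le\epsilon n .
\]
The matrices $G(t,r)$ and $\Lambda(t,r)$ have spectral norm at most $C_*$, and the one-step couplings are the true ones: $G(t,t-1)=W_{S_tS_{t-1}}$.
\end{theorem}

\begin{corollary}\label{net}
Under the same assumptions, $Q$ can instead be taken to be the visible law of a network (\ref{dyn}) with the same $J$ and at most $C_*n$ hidden units. Its other couplings need not obey the norm bound, and its external fields depend on time.
\end{corollary}

\section{Derivation of the reduced model}

We work backward in time. At each step we hold a vector of $O(n)$ nearly linear functions of the current state, which predicts the later core fields. We keep the spins with a large influence on this vector and replace the fresh noise from the others by a Gaussian. The conditional mean of their contribution is passed on to the preceding step.

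We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|_p$ for the $\ell^p$ norm of the singular values. The variance of a vector or matrix is the sum of the variances of its entries. In this section $C$ and the constants in $O(\cdot)$ depend only on $\lambda$ and $T$, and $1\le t\le T$.

We identify a function $F:\{\pm1\}^N\to\R^d$ with its multilinear extension. Its gradient $\nabla F$ is the $d\times N$ matrix with columns $\partial_aF$. Its Hessian $\nabla^2F$ is the $dN\times N$ matrix obtained by stacking the matrices $\partial_b\nabla F$. Define
\[
\ell(F)=\max_x\|\nabla F(x)\|,\qquad
\cR F=\|\nabla^2F\|_4^4+\sum_a|\partial_aF|^4 ,
\]
and $\cT_tF(x)=\E[F(x(t))\,|\,x(t-1)=x]$. Thus $\cR F$ is small when $F$ is nearly linear and no single spin has much influence. For any product law $\pi$, the Efron--Stein inequality \cite{BLM} gives
\begin{equation}
\Var_\pi F\le\E_\pi|\nabla F|^2. \label{ES}
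\end{equation}

Let $x^j$ be $x$ with spin $j$ flipped, so that $F(x^j)-F(x)=-2x_j\partial_jF(x)$. The flip shifts the next field by the vector $w_j$ with entries $w_{aj}=-2x_jW_{aj}$. The matrix $w$ has $\|w\|\le2\lambda$.

\subsection{First derivatives}

\begin{lemma}\label{tensor}
Let $U_{aj}=w_{aj}u_a+O(w_{aj}^2)$ be vectors in Hilbert spaces $\mathcal H_a$, with $|u_a|=O(1)$. The linear map that sends the $j$th basis vector to $(\bigotimes_{a\in I}U_{aj})_{I\neq\emptyset}$, in the orthogonal sum over all nonempty sets $I$ of units, has norm $O(1)$.
\end{lemma}

\begin{proof}
Let $X^a_{jk}=\langle U_{aj},U_{ak}\rangle$ and $X=\sum_aX^a$. The entrywise product $\circ$ preserves positive semidefiniteness and obeys $\|A\circ B\|\le\|A\|\|B\|$. Hence $\|X\|\le C(\|w\|^2+\|w\circ w\|^2)\le C$. The Gram matrix of the map is the sum over $I$ of the entrywise products of the $X^a$, $a\in I$. In the semidefinite order it is at most $\sum_{p\ge1}X^{\circ p}/p!$, which has norm at most $e^{\|X\|}-1$.
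\end{proof}

\begin{lemma}\label{first}
Suppose that, given $x(t-1)$, the variables $\omega_1,\dots,\omega_N$ are independent with positive densities $p_a(h_a(t),\cdot)$. Suppose the first two derivatives of $\log p_a$ in the field are at most $14$ in absolute value. Then every bounded vector function $\Theta(\omega)$ satisfies
\begin{equation}
\Var\Theta\le C\,\E\Var(\Theta\,|\,x(t-1)). \label{total}
\end{equation}
Moreover, every function $F$ on the cube satisfies
\begin{equation}
\ell(\cT_tF)\le C\ell(F),\quad \Var F\le C\,\E|\nabla F|^2,\quad \E|F-\E F|^4\le C\,\E|\nabla F|^4, \label{poinc}
\end{equation}
where the averages are over $x(t)$.
\end{lemma}

\begin{proof}
Fix $x(t-1)=x$, with field $h$. Put
\[
U_{aj}=\frac{p_a(h_a+w_{aj},\cdot)}{p_a(h_a,\cdot)}-1 .
\]
These are centered functions, and by Taylor's formula they satisfy the hypothesis of Lemma~\ref{tensor} in $L^2(p_a(h_a,\cdot))$. The likelihood ratio for flipping $x_j$ is $R_j=\prod_a(1+U_{aj})$, and the terms in its expansion are orthogonal. So $e_j\mapsto R_j-1$ is a bounded map into the centered square-integrable functions. Let $\bar\Theta(x)=\E[\Theta\,|\,x(t-1)=x]$. Applying the adjoint map to each component of $\Theta$ gives
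\begin{equation}
4|\nabla\bar\Theta(x)|^2=\sum_j\big|\E[\Theta(R_j-1)\,|\,x]\big|^2\le C\Var(\Theta\,|\,x). \label{bessel}
\end{equation}
For $\Theta=u\cdot F(x(t))$ with $|u|=1$, this and (\ref{ES}) give the first part of (\ref{poinc}).

The second part is trivial at time $0$. If it holds at time $t-1$, then (\ref{bessel}) and the law of total variance give (\ref{total}). Together with (\ref{ES}), this gives the second part at time $t$.

For the last part, center $F$ and note that
$\big|\partial_a|F|^2\big|\le2|\partial_aF|(|F|+|\partial_aF|)$ on the cube. Applying the second part to $|F|^2$ and to $F$ gives
\[
\E|F|^4\le C\,\E\big[|F|^2|\nabla F|^2\big]+C\,\E|\nabla F|^4 .
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Second derivatives}

A single flip moves the next field by a vector of length of order $1$, so the ordinary chain rule is not available. The following inequality replaces it.

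\begin{lemma}\label{second}
For all $F$ and $x$, \ $\|\nabla^2(\cT_tF)(x)\|_4^4\le C\,\cT_t(\cR F)(x)$.
\end{lemma}

\begin{proof}
Let $h$ be the field produced by $x$, and put $m_a=\tanh h_a$, $v_a=1-m_a^2$ and $\Delta_a(z)=\tanh(h_a+z)-m_a$. With $\Delta$ acting on each coordinate, define
\[
B_{jk}=F(m+\Delta(w_j+w_k))-F(m+\Delta(w_j))-F(m+\Delta(w_k))+F(m).
\]
Regard $B$ as a $dN\times N$ matrix with column index $j$. The derivative $\partial_j\partial_k\cT_tF(x)$ is $x_jx_kB_{jk}/4$ for $j\ne k$, and zero for $j=k$. The part of $B$ with $j=k$ is the average of $(\xi_j\xi_kB_{jk})$ over independent signs $\xi_j$, so deleting it at most doubles the norm. It therefore suffices to bound $\|B\|_4$.

\emph{Separating the two flips.} On $|z|\le4\lambda$, the first six derivatives of $\Delta_a$ are $O(v_a)$. For smooth $f$ with $f(0)=0$ and $|z|\le2\lambda$,
\[
f(z)=f'(0)z+\tfrac12f''(0)z^2+\tfrac12\int_0^{2\lambda}\!\big[f'''(u)(z-u)_+^2-f'''(-u)(-z-u)_+^2\big]du .
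\]
Apply this in both variables to $\Delta_a(z+z')-\Delta_a(z)-\Delta_a(z')$. The result is an integral of products $\varphi(z)\psi(z')$ against a signed measure of total variation $O(v_a)$. Each factor is either the identity function or is bounded by the square of its argument.

Now color the units red, blue or green, independently and uniformly. We can choose random functions $\alpha_a,\beta_a$, independently for different units, such that
\[
\delta_a(z,z')=\sqrt{v_a}\times
\begin{cases}\alpha_a(z)&a\text{ red},\\ \beta_a(z')&a\text{ blue},\\ \alpha_a(z)\beta_a(z')&a\text{ green}\end{cases}
\]
has mean $\Delta_a(z+z')$. For red and blue units take $3\Delta_a/\sqrt{v_a}$. For green units, sample $(\varphi,\psi)$ from the normalized variation of the signed measure, and put the compensating sign and constant into $\alpha_a$. Every function so obtained has the form $O(1)z+O(z^2)$, where the coefficient of $z$ does not depend on $z$.

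By multilinearity, $B$ is the average of the matrix $\tilde B$ defined in the same way with $\delta(w_j,w_k)$, $\delta(w_j,0)$ and $\delta(0,w_k)$ in place of the three shifts. So we may fix the random choices and bound $\|\tilde B\|_4$.

\emph{Factorization.} Let $\hat F_I$ be the coefficients of $F$ in the orthonormal basis $\prod_{a\in I}(y_a-m_a)/\sqrt{v_a}$ of $L^2(\pi_h)$. Then
\[
\tilde B_{jk}=\sum_I\hat F_I\prod_{a\in I\text{ not blue}}\alpha_a(w_{aj})\prod_{a\in I\text{ not red}}\beta_a(w_{ak}),
\]
where $I$ runs over the sets that are neither entirely red nor entirely blue. Let $\mathcal K$ be the matrix whose columns are indexed by nonempty sets $I'$ with no blue unit, and whose blocks of $d$ rows are indexed by nonempty sets $I''$ with no red unit. Its entry is $\hat F_{I'\cup I''}$ if $I'$ and $I''$ have the same green part, and zero otherwise. The formula for $\tilde B$ expresses it as $\mathcal K$ multiplied on each side by a matrix whose norm is bounded by Lemma~\ref{tensor}. Hence $\|\tilde B\|_4\le C\|\mathcal K\|_4$. The matrix $\mathcal K$ is block diagonal, with one block for each green part, so $\|\mathcal K\|_4^4$ is a sum over the blocks.

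\emph{Blocks with a nonempty green part.} Bound the norm of each block by its Frobenius norm, and group the blocks by their smallest green unit $a$. Their total contribution is at most
\[
\sum_a\Big(\sum_{I\ni a}|\hat F_I|^2\Big)^2=\sum_a\big(v_a\E_{\pi_h}|\partial_aF|^2\big)^2\le\E_{\pi_h}\sum_a|\partial_aF|^4 .
\]

\emph{The remaining block.} Let $\bar F(y,z)$ be $F$ averaged over the green spins, where $y$ and $z$ now denote the red and blue spins. This block is the integral operator with kernel $\bar F$, restricted to centered functions on both sides. By (\ref{ES}), the gradient on centered functions has a left inverse of norm at most $1$. So the norm can only increase if we apply the gradient in both $y$ and $z$. This gives the integral operator with the matrix kernel $Z(y,z)=(\partial_a\partial_b\bar F)_{b\text{ blue},\,a\text{ red}}$. With $y',z'$ independent copies of $y,z$, the fourth power of its norm is
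\[
\E\operatorname{tr}\big[Z(y,z)^{\sf T}Z(y',z)Z(y',z')^{\sf T}Z(y,z')\big]\le\E\|Z\|_4^4\le\E_{\pi_h}\|\nabla^2F\|_4^4 ,
\]
by the H\"older and Jensen inequalities. Adding the two contributions proves the lemma.
\end{proof}

\subsection{Gaussian noise}

The Gaussian in the next lemma has a covariance that does not depend on the preceding state. This is what allows us to discard that state.

\begin{lemma}\label{clt}
Let $F$ take values in $\R^d$, put $\ell=\ell(F)$ and $\rho=\E\,\cR F(x(t))$, and let $S$ be a set of units. From $x(t-1)$, $x(t)$ and independent auxiliary randomness one can construct a centered Gaussian vector $g$, independent of $(x(t-1),x_S(t))$ and with covariance of norm at most $\ell^2$, such that
\begin{equation}
\E\big|F(x(t))-\cT_tF(x(t-1))-g\big|^2\le\sqrt{|S|\rho}+C\ell\,d^{3/4}\big(\ell^2\sqrt{d\rho}+\rho\big)^{1/4}. \label{clterr}
\end{equation}
\end{lemma}

\begin{proof}
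Reveal $x(t-1)$ and $x_S(t)$ at once. Reveal the other spins gradually, by observing $z_a(\tau)=\tau x_a(t)+b_a(\tau)$ for $\tau\ge0$, where the $b_a$ are independent Brownian motions. At time $\tau$ the conditional law of $x(t)$ is a product law. Its means are $m_a(\tau)=\tanh(h_a(t)+z_a(\tau))$ for $a\notin S$, and $m_a(\tau)=x_a(t)$ for $a\in S$. The innovations $d\tilde b_a=dz_a-m_a\,d\tau$ are independent Brownian motions in the observed filtration \cite{LS}, and $dm_a=(1-m_a^2)\,d\tilde b_a$. Since $F$ is multilinear, It\^o's formula has no second-order term:
\[
F(x(t))-F(m(0))=\int_0^\infty\Gamma_\tau\,d\tilde b,\qquad
\Gamma_\tau=\nabla F(m(\tau))\operatorname{diag}(1-m_a(\tau)^2).
\]
After adding independent randomness, we can write $\Gamma_\tau\,d\tilde b=(\Gamma_\tau\Gamma_\tau^{\sf T})^{1/2}d\beta$, where $\beta$ is a $d$-dimensional Brownian motion in the enlarged filtration. Put
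\[
\Sigma_\tau=\E\,\Gamma_\tau\Gamma_\tau^{\sf T},\qquad g=\int_0^\infty\Sigma_\tau^{1/2}d\beta .
\]
Then $g$ is Gaussian and independent of the initial information. Its covariance is the mean conditional covariance of $F(x(t))$, which has norm at most $\ell^2$ by (\ref{ES}).

The error splits into two orthogonal parts. By (\ref{ES}), the first is
\[
\E|F(m(0))-\cT_tF(x(t-1))|^2\le\sum_{a\in S}\E|\partial_aF(x(t))|^2\le\sqrt{|S|\rho}.
\]
For the second we use the It\^o isometry and the inequality $|X^{1/2}-Y^{1/2}|^2\le\|X-Y\|_1$ for positive semidefinite matrices \cite{PS}:
\begin{equation}
\E|F(x(t))-F(m(0))-g|^2\le\int_0^\infty\E\|\Gamma_\tau\Gamma_\tau^{\sf T}-\Sigma_\tau\|_1\,d\tau . \label{ito}
\end{equation}
We bound the integrand in two ways.

First, It\^o's formula shows that $e^{\tau/2}(1-m_a^2)^{1/2}$ is a martingale. Given the initial information, $m_a(\tau)$ is independent of $\partial_aF(m(\tau))$. So the integrand is at most $2\operatorname{tr}\Sigma_\tau\le2\ell^2d\,e^{-\tau/2}$.

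Second, the integrand is at most $(d\Var\Gamma_\tau\Gamma_\tau^{\sf T})^{1/2}$. To estimate this variance, draw six independent configurations $y^1,\dots,y^6$ from the product law with means $m(\tau)$. Each has the same unconditional law as $x(t)$. The matrix $\Gamma_\tau\Gamma_\tau^{\sf T}$ is the conditional mean of
\[
\Theta=\nabla F(y^1)\,\Xi\,\nabla F(y^2)^{\sf T},\qquad
\Xi=\operatorname{diag}\big((1-y_a^3y_a^4)(1-y_a^5y_a^6)\big),
\]
so its variance is at most $\Var\Theta$. Take $\omega_a=(x_a(t),b_a(\tau),y_a^1,\dots,y_a^6)$ for $a\notin S$, and $\omega_a=x_a(t)$ for $a\in S$. The log density of $\omega_a$ is a sum of at most seven terms of the form $\pm(h+u)-\log2\cosh(h+u)$. Thus (\ref{total}) applies, uniformly in $\tau$.

Write $H_b^i=\partial_b\nabla F(y^i)$, and note that its $b$th column vanishes. Resampling $\omega_b$ changes $\Theta$ by a combination, with bounded coefficients, of
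\[
H_b^1\,\Xi\,\nabla F(y^2)^{\sf T},\quad \nabla F(y^1)\,\Xi\,(H_b^2)^{\sf T},\quad H_b^1\,\Xi\,(H_b^2)^{\sf T},\quad \partial_bF(y^1)\,\partial_bF(y^2)^{\sf T}.
\]
We sum the squared Frobenius norms over $b$. The first term gives
\[
|\nabla^2F(y^1)\,\Xi\,\nabla F(y^2)^{\sf T}|^2\le16\,\ell^2\sqrt d\,\|\nabla^2F(y^1)\|_4^2 ,
\]
and the second is similar. The last two have expectation $O(\rho)$, because $\sum_b\|H_b^i\|_4^4\le\|\nabla^2F(y^i)\|_4^4$. The Efron--Stein inequality for the $\omega_b$, given $x(t-1)$, and (\ref{total}) therefore give $\Var\Theta\le C(\ell^2\sqrt{d\rho}+\rho)$.

Inserting the geometric mean of the two bounds in (\ref{ito}) gives (\ref{clterr}).
\end{proof}

\subsection{Choice of the core}

Call $F:\{\pm1\}^N\to\R^d$ \emph{$(c,\eta)$-regular at time $t$} if
\[
d\le cn,\qquad\ell(F)\le c,\qquad\E\|\nabla^2F(x(t))\|_4^4\le\eta n .
\]
A larger core at one time requires more regularity at the preceding time. We can meet any such requirement by leaving a wide gap between the influences of the spins we keep and those we replace by noise. Below, $A_a$ and $A_S$ denote columns of a matrix $A$.

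\begin{lemma}\label{step}
Let $c\ge1$ and $\epsilon>0$, and let $\eta^-$ be any positive function on $[1,\infty)$. There are $\eta>0$ and a finite set $\mathcal C\subset[1,\infty)$, depending only on these data and on $\lambda$ and $T$, with the following property. Let $F$ be $(c,\eta)$-regular at time $t$, and put $A=\E\nabla F(x(t))$. Then there are a set $S\supseteq V$, a function $F^-$ and a Gaussian vector $g$ such that
\[
\E\big|F(x(t))-A_Sx_S(t)-g-F^-(x(t-1))\big|^2\le\epsilon n .
\]
The vector $g$ is constructed as in Lemma~\ref{clt}, with covariance of norm at most $4c^2$. The pair $(F^-,h_S(t))$, as a function of $x(t-1)$, is $(c^-,\eta^-(c^-))$-regular at time $t-1$ for some $c^-\in\mathcal C$.
\end{lemma}

\begin{proof}
We will choose an integer $q$ and thresholds $1=\delta_0>\dots>\delta_q>0$, independently of the network and of $F$, and take $\eta=\delta_q$. Since $\sum_a|A_a|^2\le c^3n$, there is an $i<q$ for which the columns with $\delta_{i+1}<|A_a|^2\le\delta_i$ contribute at most $c^3n/q$ to this sum. Put
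\[
S=V\cup\{a:|A_a|^2>\delta_i\},\qquad S'=\{a\notin S:|A_a|^2>\delta_{i+1}\},
\]
\[
\tilde F(x)=F(x)-A_Sx_S-A_{S'}x_{S'},\qquad F^-=\cT_t\tilde F+A_{S'}\E x_{S'}(t).
\]
By (\ref{poinc}), $\Var(A_{S'}x_{S'}(t))\le Cc^3n/q$. Fix $q$ so that this is at most $\epsilon n/4$.

The function $\tilde F$ has the same Hessian as $F$, and $\ell(\tilde F)\le2c$. The fourth-moment bound in (\ref{poinc}), applied to each $\partial_aF$, gives
\[
\sum_a\E|\partial_aF-A_a|^4\le C\,\E\sum_a\big[(\nabla^2F)^{\sf T}\nabla^2F\big]_{aa}^2\le C\eta n .
\]
Also $\sum_{a\notin S\cup S'}|A_a|^4\le\delta_{i+1}c^3n$. As $\eta\le\delta_{i+1}$, we obtain
\begin{equation}
\E\,\cR\tilde F(x(t))\le Cc^3\delta_{i+1}n. \label{rough}
\end{equation}

We have $|S|\le(1+c^3/\delta_i)n$. By (\ref{poinc}), the pair $(F^-,h_S(t))$ therefore meets the dimension and gradient conditions with
\[
c_i=\max\{c+1+c^3/\delta_i,\ Cc+\lambda\},
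\]
which does not involve $\delta_{i+1}$. So, having chosen $\delta_i$, we can choose $\delta_{i+1}$ small enough for two things to hold. First, Lemma~\ref{second} and (\ref{rough}) give $\E\|\nabla^2F^-(x(t-1))\|_4^4\le\eta^-(c_i)n$. Second, the bound (\ref{clterr}) for $\tilde F$ and $S$ is at most $\epsilon n/4$. The field $h_S(t)$ is affine in $x(t-1)$ and has zero Hessian, so the pair is regular as claimed. Adding the two errors proves the lemma, with $\mathcal C=\{c_0,\dots,c_{q-1}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Set $\eta_0\equiv1$. Let $\eta_t(c)$ be the number given by Lemma~\ref{step} for $\eta^-=\eta_{t-1}$ and accuracy $\epsilon/T^2$.

Start with $S_T=V$ and $F_{T-1}=h_V(T)$. This affine function of $x(T-1)$ is $(\max(1,\lambda),0)$-regular. Apply the lemma at $r=T-1,\dots,1$, each time obtaining a set $S_r$ and putting $F_{r-1}=(F_r^-,h_{S_r}(r))$. The values of $c$ that can occur lie in a finite set depending only on $\lambda$, $T$ and $\epsilon$. Hence all dimensions are at most $C_*n$ and all norms are at most $C_*$.

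The vector $F_r$ has one block $F_r^t$ for each $t>r$, and $F_{t-1}^t=h_{S_t}(t)$. Write the Gaussian at step $r$ as the square root of its covariance times a standard Gaussian vector $\gamma(r)$, adding independent coordinates if the covariance is singular. The lemma then reads
\[
F_r^t(x(r))=F_{r-1}^t(x(r-1))+G(t,r)x_{S_r}(r)+\Lambda(t,r)\gamma(r)+e^t(r),
\]
with $\sum_t\E|e^t(r)|^2\le\epsilon n/T^2$. Here $G(t,r)$ consists of the columns $S_r$ of $\E\nabla F_r^t(x(r))$, so $G(t,t-1)=W_{S_tS_{t-1}}$. Summing over $r$ gives (\ref{reduced}), with $\hat\theta(t)=F_0^t(x(0))$ and
\begin{equation}
\sum_t\E|h_{S_t}(t)-\hat h(t)|^2\le\epsilon n. \label{L2}
\end{equation}
In this formula $\hat h$ is evaluated along the true trajectory.

Use independent auxiliary randomness at different steps. Given all spins and Gaussians before time $t$, the spins $x_{S_t}(t)$ have law $\pi_{h_{S_t}(t)}$, and $\gamma(t)$ is standard Gaussian and independent of them. Let $h'(t)$ be any function of the earlier core spins and Gaussians, and let $Q'$ be the visible law of the process that uses these fields. The chain rule, convexity and the data processing inequality for relative entropy give
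\begin{equation}
D(P\|Q')\le\sum_t\E D\big(\pi_{h_{S_t}(t)}\,\|\,\pi_{h'(t)}\big)\le\frac12\sum_t\E|h_{S_t}(t)-h'(t)|^2. \label{KL}
\end{equation}
Taking $h'=\hat h$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{net}]
Replace each coordinate of each $\gamma(r)$ by a normalized sum of $q$ fair spins, coupled to it by the quantile transformation. The mean square difference tends to zero as $q\to\infty$. By (\ref{L2}) and (\ref{KL}), some $q\le C_*$ keeps the relative entropy strictly below $\epsilon n$.

All the variables in the model are now spins. Introduce a hidden unit for each hidden core spin $x_a(t)$, active at time $t$, and one for each fair spin, active at time $1$. For each of these spins and each visible spin $s_i(t)$, add one copy unit for each later time. This makes at most $C_*n$ hidden units. A copy unit receives one large coupling from its predecessor. Outside its one active time, each hidden unit is held at $+1$ by a large external field.

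At time $t-1$, every spin needed in (\ref{reduced}) is then carried by a visible unit or an active hidden unit. We use the coefficients in (\ref{reduced}) as couplings, and cancel the input from inactive units by the external fields. The visible-to-visible coefficients equal $J$ at all times. Let first the holding fields and then the copying couplings tend to infinity. The visible law converges to that of the spin model. That law has full support, so the relative entropy converges too, and large finite values suffice.
\end{proof}

\section{Learning from repeated trials}

\subsection{Learning algorithm}

\begin{theorem}\label{learn}
There is an estimator $\hat P$, depending only on $n$, $\lambda$, $T$, $\epsilon$ and $k$ independent trials, such that every network (\ref{dyn}) with $\|W\|\le\lambda$ satisfies
\[
\frac1n\,\E D(P\|\hat P)\le\epsilon+\frac{C_*n}{k}.
\]
\end{theorem}

\begin{proof}
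We first construct a family $\mathcal Q$ of visible laws of reduced models such that
\begin{equation}
\log|\mathcal Q|\le C_*n^2,\qquad\min_{Q\in\mathcal Q}D(P\|Q)\le\epsilon n\quad\text{for every such network.} \label{cover}
\end{equation}
Start from (\ref{L2}) with $\epsilon/4$ in place of $\epsilon$. There are at most $(C_*n)^{2T}$ choices of the dimensions. Round each matrix to a $\zeta$-net of its spectral norm ball, and round $\hat\theta$ to the grid of spacing $\zeta$. The nets together have at most $(C_*/\zeta)^{C_*n^2}$ elements. The fields change by at most $C_*\zeta^2n$ in mean square, so for small fixed $\zeta$ the total squared error is at most $\epsilon n$.

It remains to make the range of $\hat\theta$ finite. Write $\hat h=\hat\theta+u$, where $\E|u|^2\le C_*n$, and truncate each coordinate of $\hat\theta$ to $[-R,R]$, with $R\ge1$. Consider a coordinate with $\hat\theta>R$, whose new field is $h'=R+u$. If $h\le h'$, then $|h-h'|\le|h-\hat h|$. Otherwise
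\[
D(\pi_h\|\pi_{h'})\le\log(1+e^{-2(R+u)})\le e^{-R}+Cu^2/R .
\]
The case $\hat\theta<-R$ is symmetric. By the first inequality in (\ref{KL}), the relative entropy is at most $\epsilon n/2+C_*n/R$. A large fixed $R$ gives (\ref{cover}).

Now put the uniform prior on $\mathcal Q$. Following \cite{YB}, let $\hat P$ be the average of the Bayesian predictive laws after $0,1,\dots,k$ trials. By convexity and the chain rule,
\[
(k+1)\,\E D(P\|\hat P)\le D\Big(P^{\otimes(k+1)}\,\Big\|\,\frac1{|\mathcal Q|}\sum_{Q\in\mathcal Q}Q^{\otimes(k+1)}\Big)\le(k+1)\epsilon n+\log|\mathcal Q| .\qedhere
\]
\end{proof}

\subsection{Lower bounds}

\begin{proposition}\label{lower}
For each $\lambda>0$ there is $c>0$ such that the following hold for $T=2$ and all even $n$.

(a) There is a network with $\|W\|\le\lambda$ such that $D(P\|Q)\ge cn-m\log2$ whenever $Q$ comes from a network with $m$ stochastic hidden units and a fixed initial state. This remains true if that network also has any number of deterministic hidden units.

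(b) Every estimator based on $k\le n/2$ trials has $\E D(P\|\hat P)\ge cn$ for some network with $\|W\|\le\lambda$ and no hidden units.
\end{proposition}

\begin{proof}
(a) Give each of $n/2$ disjoint visible pairs one hidden parent, with couplings $\lambda/\sqrt2$, and set all other parameters to zero. At time $2$ the pairs are independent of each other and of $s(1)$, and the spins within a pair are correlated. By compactness, the affinity $\sum\sqrt{pq}$ between the law of a pair and any product law is at most $e^{-c}$. Under $Q$, the law of $s(2)$ given $s(1)$ is a mixture of at most $2^m$ product laws. Its affinity with the true law is thus at most $2^{m/2}e^{-cn/2}$. Relative entropy is at least $-2$ times the logarithm of the affinity.

(b) Let $W/\lambda$ be a uniformly random orthogonal matrix. Take $\theta(1)=-Wx(0)$ and $\theta(2)=0$, so that $s(1)$ is uniform. Tell the estimator the action of $W$ on a subspace of dimension $n/2$ that contains the $k$ observed values of $s(1)$. Its Bayes risk is at least the conditional mutual information between $W$ and a new trial.

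Given also the new $s(1)$, we have $h(2)=h^0+z$, where $h^0$ is known and $z$ is uniform on a sphere in a subspace of dimension $n/2$. Here $|h^0|,|z|\le\lambda\sqrt n$, so conditionally $\E e^{u\cdot z}\le e^{\lambda^2|u|^2}$ and $\E z_a^4\le12\lambda^4$. Averaging over $s(1)$ gives $\E|z|^2=\lambda^2n/2$. By the symmetry of $z$,
\[
\E\,z\cdot s(2)=\tfrac12\sum_a\E\,z_a\big[\tanh(h_a^0+z_a)-\tanh(h_a^0-z_a)\big]\ge c'n
\]
for some $c'>0$ depending on $\lambda$. Indeed, all terms are nonnegative, and by the Cauchy--Schwarz inequality the coordinates with $|h_a^0|+|z_a|>R$ contribute only $O(n/R)$ to $\E|z|^2$. The variational formula for relative entropy now bounds the information below by $\sup_{u>0}(uc'n-\lambda^2u^2n)$, which is a positive multiple of $n$.
\end{proof}

\section{Stationary records}

Now let $\theta$ be constant in time, and let the network run in its unique stationary law $\mu$. We observe one record of length $\Trec$, with law $P^{\rm rec}$. A law $\hat P$ on records defines a sequential predictor. Its expected excess logarithmic loss, compared with a predictor that knows the network, is $D(P^{\rm rec}\|\hat P)$.

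Let $P_x$ be the law of a trial of length $T$ started at $x$. Let $\mathcal W$ be the smallest expected Hamming distance over couplings of two laws. We measure memory of the initial state by
\[
\phi(T)=\frac1{nT}\,\E\,\mathcal W(P_x,P_{x'}),\qquad x,x'\text{ independent with law }\mu .
\]
Smallness of $\phi$ is a quantitative version of Ornstein's very weak Bernoulli condition \cite{Ornstein}.

\begin{theorem}\label{stat}
(a) Let $0<\epsilon\le1/2$ and let $\Trec$ be a multiple of $T$. There is a predictor, depending only on $n$, $\lambda$, $T$ and $\epsilon$, such that every stationary network with $\|W\|\le\lambda$ satisfies
\[
\frac{D(P^{\rm rec}\|\hat P)}{n\Trec}\le3\epsilon+\phi(T)\log\frac1\epsilon+\frac{C_*n}{\Trec}.
\]

(b) If $\|W\|\le1/5$, then $\phi(T)\le C_0/\sqrt T$, where $C_0$ is an absolute constant. So in this range any fixed accuracy per spin and per step is reached with $\Trec=O(n)$, whatever $N_h$ is.

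(c) Let $\lambda>1$ and $n=2$. For every $\Trec\ge2$ and every predictor, some stationary network with $\|W\|\le\lambda$ has
\[
D(P^{\rm rec}\|\hat P)\ge\Trec\log2-O(\log\Trec).
\]
\end{theorem}

\subsection{From trials to records}

We prove (a). For each $x'$ choose $Q_{x'}\in\mathcal Q$ with $D(P_{x'}\|Q_{x'})\le\epsilon n$, as in (\ref{cover}). Let $Q^\epsilon$ denote $Q$ followed by independent flips of its $nT$ spins, each with probability $\epsilon$. The function $-\log Q_{x'}^\epsilon$ changes by at most $\log(1/\epsilon)$ under one flip, and it is at most $-\log Q_{x'}+2\epsilon nT$. Writing $H$ for entropy, we get
\[
D(P_x\|Q_{x'}^\epsilon)\le H(P_{x'})-H(P_x)+3\epsilon nT+\mathcal W(P_x,P_{x'})\log(1/\epsilon).
\]
The entropies cancel when we average over $x$ and $x'$. So a single $Q\in\mathcal Q$ has
\[
\E_{x\sim\mu}D(P_x\|Q^\epsilon)\le nT\big[3\epsilon+\phi(T)\log(1/\epsilon)\big].
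\]
Cut the record into $k=\Trec/T$ blocks. By the chain rule, convexity and stationarity, $D(P^{\rm rec}\|(Q^\epsilon)^{\otimes k})$ is at most $k$ times this bound. Take $\hat P$ to be the uniform mixture of $(Q^\epsilon)^{\otimes k}$ over $\mathcal Q$. This adds at most $\log|\mathcal Q|$ to the relative entropy, which proves (a).

\subsection{Weak coupling}

We prove (b). The couplings may have either sign and large absolute row sums, so we use entropy in place of a spin-by-spin coupling. Write $\Ent g=\E g\log g-\E g\log\E g$ and $|\nabla^+f|^2(x)=\sum_j(f(x)-f(x^j))_+^2$. We need two facts about a product law $\pi$. The first is the modified logarithmic Sobolev inequality \cite[Ch.~6]{BLM},
\begin{equation}
\Ent_\pi e^f\le\tfrac12\E_\pi\big[e^f|\nabla^+f|^2\big]. \label{LSI}
\end{equation}
The second is Marton's inequality \cite{Marton,Samson}: for any law $\nu$ there is a coupling of $y\sim\pi$ and $y'\sim\nu$ with $\E\sum_a\Pr(y_a\ne y_a'\,|\,y)^2\le2D(\nu\|\pi)$.

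Fix $x$, with field $h$, and a function $g>0$. Apply the second fact to $\pi_h$ and $\nu=g\pi_h/\cT g(x)$. The vector $\Delta(y)=\E[y'-y\,|\,y]$ has $\E|\Delta|^2\le8D(\nu\|\pi_h)$. The ratio $R_j=\pi_{h+w_j}/\pi_h$ has mean $1$ under $\pi_h$. Its second moment is at most $e^{|w_j|^2}\le e^{4\lambda^2}$, because $(\log\cosh)''\le1$. By Jensen's inequality,
\[
\frac{\cT g(x^j)}{\cT g(x)}=\E R_j(y')=\E\big[R_j(y)e^{w_j\cdot(y'-y)}\big]\ge\exp\E\big[R_j(y)\,w_j\cdot\Delta(y)\big].
\]
Use the Cauchy--Schwarz inequality and sum over $j$. With $\kappa=16\lambda^2e^{4\lambda^2}$, this gives
\begin{equation}
|\nabla^+\log\cT g|^2(x)\le2\kappa\,\frac{\Ent_{\pi_h}g}{\cT g(x)}. \label{contract}
\end{equation}
For $\lambda=1/5$ we have $\kappa<0.76$. We draw two consequences.

\emph{Information.} By (\ref{LSI}) and (\ref{contract}), every product law $\pi$ satisfies
\[
\Ent_\pi\cT g\le\kappa\,\E_{x\sim\pi}\Ent_{\pi_{\theta+Wx}}g .
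\]
Let $Y_t$ be the part of $s(1),\dots,s(T)$ that is later than time $t$. Take for $g$ the probability of a value of $Y_t$ given $x(t+1)$, approximated by positive functions if necessary, and sum over the values. We obtain
\[
I_t:=I(x(t);Y_t\,|\,x(t-1))\le\kappa\,I(x(t+1);Y_t\,|\,x(t)).
\]
Thus $I_T=0$, $I_t\le\kappa(I_{t+1}+n\log2)$ for $0\le t<T$, and $I_t\le\kappa I_{t+1}$ for $t<0$. The chain is finite with positive transition probabilities, so $I(x(t);Y_0)\to0$ as $t\to-\infty$. With $\bar P=\E_{x\sim\mu}P_x$, the chain rule gives
\begin{equation}
\E_{x\sim\mu}D(P_x\|\bar P)=I(x(0);Y_0)=\sum_{t\le0}I_t\le\frac{\kappa\,n\log2}{(1-\kappa)^2}. \label{info}
\end{equation}

\emph{Concentration.} Put $g=e^{uf}$ in (\ref{contract}), use (\ref{LSI}), and let $u\downarrow0$. This gives $\max|\nabla^+\cT f|\le\sqrt\kappa\max|\nabla^+f|$.

Now let $f$ be a function of a trial that changes by at most $1$ under any flip. Let $f_t$ be its conditional mean given all states up to time $t$. Let $\ell_t$ be the largest value of $|\nabla^+f_t|$, with the gradient taken in $x(t)$. Flipping a spin at time $t$ changes the law of the next state. If the spin is visible and $t\ge1$, it also changes one argument of $f$. Hence $\ell_t\le\sqrt n+\sqrt\kappa\,\ell_{t+1}$ for $1\le t\le T$, with $\ell_{T+1}=0$, and $\ell_t\le\sqrt\kappa\,\ell_{t+1}$ for $t\le0$. So $\sum_t\ell_t^2\le C_1nT$ for an absolute constant $C_1$.

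By (\ref{LSI}) and Herbst's argument \cite{BLM}, the conditional mean of $e^{u(f_t-f_{t-1})}$ is at most $e^{u^2\ell_t^2/2}$ for $u\ge0$. Thus $\log\E_{\bar P}e^{u(f-\E f)}\le C_1nTu^2/2$. The variational formula for relative entropy and Kantorovich duality give
\[
\mathcal W(P_x,\bar P)\le\sqrt{2C_1nT\,D(P_x\|\bar P)} .
\]
Together with (\ref{info}) and the triangle inequality, this proves (b).

\subsection{Strong coupling}

We prove (c). Put $p=\lceil3\log_2\Trec\rceil$. For a Boolean function $f$ of $p$ spins, consider the process
\begin{equation}
s_1(t)=\xi_t,\qquad s_2(t)=f(\xi_{t-1},\dots,\xi_{t-p}), \label{ideal}
\end{equation}
where the $\xi_t$ are independent fair signs. Any two of the windows coincide with probability $2^{-p}$. So all windows in the record are distinct, except with probability at most $1/\Trec$. For uniformly random $f$, the information in the record about $f$ is therefore
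\[
H(s_2\,|\,s_1)-H(s_2\,|\,s_1,f)\ge(\Trec-1-p)\log2 .
\]
Every predictor has at least this excess loss for some $f$. Relative entropy is lower semicontinuous, so it remains to approximate the record (\ref{ideal}) in total variation by networks of norm at most $\lambda$.

Fix $1<\lambda'<\lambda$. Form a chain of $q$ populations of $k$ units each. The first has no input. Every later unit receives $\lambda'$ times the mean spin $m$ of the preceding population. These couplings have norm $\lambda'$. The mean spins of the last population at different times are independent and symmetric. As $q\to\infty$, the law of that population tends to the reversible law proportional to $\cosh^k(\lambda'm)$ on $\{\pm1\}^k$. As $k\to\infty$, this law concentrates where $\log\cosh(\lambda'm)$ plus the entropy of a spin with mean $m$ is largest. Since $\lambda'>1$, the point $m=0$ is a strict local minimum. So $|m|$ exceeds a fixed positive number with probability tending to $1$. We use the signs of $m$ as the $\xi_t$.

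A finite acyclic circuit of threshold gates, each with a delay of one step and a positive margin, computes both outputs in (\ref{ideal}) from these signs with a common delay. Let the two output gates be the visible units, and replace every other gate by a population. Each unit receives a large multiple of the affine form of its gate, evaluated at the mean spins of the input populations. By Markov's inequality, applied gate by gate, a large enough multiple makes all the mean spins follow the circuit throughout the record with probability as close to $1$ as we like. This multiple does not depend on the sizes of the gate populations.

A block of couplings $u/k'$, from a population of size $k'$ to one of size $k''$, has norm $|u|\sqrt{k''/k'}$. Choose the sizes to increase quickly enough from the outputs back to the chain, and choose $q$ last. The circuit then adds at most $\lambda-\lambda'$ to the norm. This proves (c).

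\section{Discussion}

For networks of bounded spectral norm, over a fixed time from a fixed state, the complexity of the inference problem is set by the number of recorded units. An unrecorded network of any size and wiring acts on them, to any fixed accuracy per unit, through $O(n)$ binary units, a linear filter and Gaussian noise. This justifies the use of effective hidden units proposed in \cite{TH}, and also shows its limits. In general their number must grow in proportion to $n$, and deterministic ones alone are not enough. The Gaussian fields that mean field theory obtains from random couplings turn out to need no randomness in the couplings, provided the core is kept.

The results have several limitations. The constant $C_*$ comes from nested applications of a regularity argument and is far too large for numerical use. The estimators average over exponentially many models. An error of $\epsilon n$ controls the log likelihood per spin, but it does not make two networks indistinguishable, and we do not claim to recover individual couplings. For stationary records, we have not decided whether uniform learning is possible for $1/5<\lambda\le1$. We conjecture that it is possible for all $\lambda<1$. It would also be useful to know whether $C_*$ can be made polynomial in $1/\epsilon$ at fixed $\lambda$ and $T$.

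\end{document}
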